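# Inference on varying spatial coefficients without instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a varying spatial lag coefficient can be recovered without instruments and without restricting the pattern of error dependence. If the error covariance does not depend on the variable that drives the coefficient, then the coefficient function, including its level, is identified if and only if it is not constant. This holds even when the regression function is unrestricted. The reason is that the sign of a unit's spatial lag does not respond to that unit's own coefficient. For a single cross-section with an i.i.d. driving variable, we obtain a closed-form estimator and determine the minimax rate for every amount of variation in the coefficient. The level can be learned precisely when the variation can be detected. We also give tests that are valid in finite samples, and extend the estimator to varying regression coefficients and contextual effects.

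## 1 Introduction

This paper asks when a spatial interaction that varies across units can be distinguished from spatial dependence in the errors. The model is the varying coefficient spatial autoregression (SAR)

$$y_i=\lambda(z_i)\,w_i'y+\mu_i+\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $w_i'$ is the $i$-th row of a known weight matrix $W$ and $\mu_i$ is a regression function such as $x_i'\beta+p_i'\delta(z_i)$.

Gupta, Qu, Srisuma and Zhang (2025), hereafter GQSZ, construct Wald tests on $\lambda(\cdot)$ and $\delta(\cdot)$ when $\epsilon=Bv$ for an unknown matrix $B$. They assume a supply of valid and relevant instruments, in practice spatial lags of the regressors. Such instruments are irrelevant if the regressors do not matter, and invalid if neighbours' characteristics enter $\mu_i$ freely. Malikov and Sun (2017) avoid the need for relevant regressors through quadratic moments, which rely on errors being uncorrelated across units. Aquaro, Bailey and Pesaran (2021) estimate unit-specific coefficients from long panels. Li and Lunde (2026) study the mean outcome in a heterogeneous SAR without estimating the coefficient.

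For constant $\lambda$, restrictions of this kind are unavoidable. This is the reflection problem of Manski (1993), and it underlies the critique of SAR models by Gibbons and Overman (2012). The standard solutions restrict either the regression function (Lee, 2007; Bramoullé, Djebbari and Fortin, 2009) or the error covariance across units or groups (Graham, 2008; Rose, 2017). Even identified effects can be inestimable from one network (Hayes and Levin, 2024).

We show that when $\lambda$ varies, exogeneity of $z$ is enough. For the intuition, take two mutually linked units and set $\mu=0$. The spatial lag of unit 1 is

$$y_2=\frac{\epsilon_2+\lambda(z_2)\epsilon_1}{1-\lambda(z_1)\lambda(z_2)}.$$

Feedback makes its size depend on $z_1$, but not its sign. The same is true on every stable network. Hence $\operatorname{sgn}(w_j'y)$ times any centered function of $z_j$ is orthogonal to every error, whatever the joint law of the errors. Applied to unit $j$'s own equation, this fact determines $\lambda(\cdot)$ up to one scalar. Applied to the equations of the units that respond to $j$, it determines the scalar.

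We first prove that $\lambda$ is identified if and only if it is not constant. Our main result concerns one cross-section whose errors need not be weakly dependent. If $\lambda$ has smoothness $\nu\ge d/2$ on $[0,1]^d$ and $\lambda(z_i)$ has standard deviation at least $\sigma$, the minimax rate in $L^2$ is

$$\mathcal R_n(\sigma)=\min\Big\{1,\;\; n^{-\nu/(2\nu+d)}+\frac1{\sqrt n\,\sigma}+\frac1{n\,\sigma^{2+d/(2\nu)}}\Big\}.\tag{1.2}$$

For fixed $\sigma$ this is the rate of ordinary nonparametric regression (Stone, 1982). We then give tests that need no spatial HAC estimator, and treat regression functions that depend on $z$. To our knowledge, even consistent estimation was not previously available without instruments or restrictions on error dependence.

Several ingredients have precedents. Rigobon (2003) holds coefficients fixed and lets error variances move, while we do the reverse. Bun and Harrison (2019) show that the interaction of an endogenous and an exogenous regressor can be estimable without instruments, although the main effect is not. So and Shin (1999) use a sign instrument in time series, where the lag is predetermined. Our determinant argument is related to the coherency condition of Gouriéroux, Laffont and Monfort (1980). We use the jackknife idea of Angrist, Imbens and Krueger (1999), and the last term of (1.2) has the form familiar from many weak instruments (Mikusheva and Sun, 2022). Treating the errors as fixed and $z$ as random follows design-based work such as Athey, Eckles and Imbens (2018) and Borusyak and Hull (2023).

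Section 2 treats identification, Section 3 estimation and Section 4 testing. Section 5 adds varying regression coefficients and contextual effects, and Section 6 concludes. Proofs are in the appendices.

## 2 Identification

Throughout, $C$ and $c$ are generic positive constants that do not depend on $n$. We write $|W|$ for the matrix of absolute values, $e_j$ for the $j$-th unit vector, $\circ$ for the entrywise product, and $\|x\|_n=\|x\|/\sqrt n$. Let $z_i\in\mathcal Z=[0,1]^d$, $z=(z_1,\dots,z_n)$ and $f(z)=(f(z_1),\dots,f(z_n))'$. Set

$$S_f=I-\operatorname{diag}(f(z))W,\qquad m=Wy,\qquad s_j=\operatorname{sgn}(m_j).$$

**Assumption 2.1.** $W$ is non-stochastic with zero diagonal, and $\|w_i\|\ge c$ for all $i$. For a known $\bar\lambda>0$, we have $|\lambda|\le\bar\lambda$, and $H=\sum_{r\ge0}(\bar\lambda|W|)^r$ has row and column sums at most $C$.

This is a stability condition for sparse networks without isolated units. It allows complete groups of equal bounded size, the leading case of the reflection problem.

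**Lemma 2.1.** Let Assumption 2.1 hold. Let $\Lambda$ and $\Lambda^*$ be diagonal matrices with entries in $[-\bar\lambda,\bar\lambda]$ that differ only in entry $j$. Put $S=I-\Lambda W$ and $S^*=I-\Lambda^*W$. Then, for every vector $\epsilon$,

$$w_j'S^{*-1}\epsilon=\frac{\det S}{\det S^*}\;w_j'S^{-1}\epsilon,\qquad c\le\frac{\det S}{\det S^*}\le C .$$

Let $X$ collect all covariates other than $z$.

**Theorem 2.1.** Fix $n$ and let Assumption 2.1 hold. Suppose that $z$ has support $\mathcal Z^n$, $\lambda$ is continuous, and $\mu$ is an unrestricted function of $(z,X)$. Suppose also that $\mathrm E(\epsilon\mid z,X)=0$ and $\operatorname{Var}(\epsilon\mid z)=\Sigma$, an unrestricted positive definite matrix that does not depend on $z$. Then the law of $(y,z,X)$ determines $(\lambda,\mu,\Sigma)$ if and only if $\lambda$ is not constant.

Some restriction on how $\epsilon_i$ depends on $z_i$ is necessary. If $y^0$ is any vector independent of $z$, then $\mu=0$ and $\epsilon_i=y_i^0-\lambda(z_i)w_i'y^0$ produce $y=y^0$ for every $\lambda$.

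## 3 Estimation from a single cross-section

In this section and the next, the model is

$$y_i=\lambda(z_i)\,w_i'y+\epsilon_i,\qquad i=1,\dots,n.\tag{3.1}$$

The errors need not have mean zero. They absorb fixed effects, common shocks, and direct and contextual effects of any covariates that are independent of $z$.

**Assumption 3.1.** The $z_i$ are i.i.d. with law $P$, whose density on $\mathcal Z$ lies in $[c,C]$. The vector $z$ is independent of $\epsilon$.

Write $\|f\|_P$ for the $L^2(P)$ norm and $\sigma(f)$ for the standard deviation of $f(z_1)$.

### 3.1 Estimator

For an array $\zeta=(\zeta_1,\dots,\zeta_n)'$ of functions of $(z,\epsilon)$, define its regression function

$$g_\zeta(t)=\frac1n\sum_{j=1}^n\mathrm E(\zeta_j\mid\epsilon,\ z_j=t).$$

Let $q=g_{s\circ y}$ and $h=g_{s\circ m}$. By Lemma 2.1, $s_j$ does not depend on $z_j$. Multiplying the $j$-th equation of (3.1) by $s_j$ therefore gives

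$$q(t)=\lambda(t)h(t)+\theta,\qquad \theta=\frac1n\sum_j\epsilon_j\,\mathrm E(s_j\mid\epsilon).\tag{3.2}$$

All the endogeneity is now contained in the scalar $\theta$.

To find $\theta$, let $D$ be diagonal with $D_{ii}=(H'1)_i/(H1)_i$, so that $D=I$ for symmetric $W$. Define

$$\mathcal B_j[f_1,f_2]=s_j\sum_{i}w_{ij}D_{ii}\{f_1(z_i)m_i-f_2(z_i)y_i\},\qquad \mathcal A=\mathcal B[1,0].$$

By (3.2), $q(z_i)m_i-h(z_i)y_i=\theta m_i-h(z_i)\epsilon_i$. Since $w_{jj}=0$, the regression function of $\mathcal B[q,h]$ equals $\theta g_{\mathcal A}$ plus a constant.

Partition $\mathcal Z$ into $J$ congruent cubes. Let $\phi^J$ stack, cube by cube, Lebesgue-orthonormal bases of the polynomials of degree less than $\nu$, where $\nu$ is the smoothness in Assumption 3.3 below. For arrays with sample means $\bar\zeta$ and $\bar\xi$, put

$$U(\zeta,\xi)=\frac1{n^2}\sum_{i\ne j}\phi^J(z_i)'\phi^J(z_j)\,(\zeta_i-\bar\zeta)(\xi_j-\bar\xi).$$

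Take $K\asymp n^{d/(2\nu+d)}$. Let $\hat q$ and $\hat h$ be the least squares fits of $s_jy_j$ and $|m_j|$ on $\phi^K(z_j)$. The estimator is

$$\hat\theta=\frac{U(\mathcal A,\mathcal B[\hat q,\hat h])}{U(\mathcal A,\mathcal A)},\qquad \hat\lambda(t)=\frac{\hat q(t)-\hat\theta}{\hat h(t)}\ \text{ truncated to }[-\bar\lambda,\bar\lambda].\tag{3.3}$$

Ratios with zero denominator are set to zero. The law $P$ need not be known.

### 3.2 Asymptotic properties

**Assumption 3.2.** $\mathrm E\epsilon_i^8\le C$, and $\Pr(|a'\epsilon|\le x)\le Cx$ for all $x>0$ and all non-random unit vectors $a$.

**Assumption 3.3.** $\lambda\in\mathcal H$, the set of functions bounded by $\bar\lambda$ whose Hölder norm of order $\nu\ge d/2$ is at most a fixed $L>0$.

**Assumption 3.4.** $\sum_j(H_{ij}^{1/9}+H_{ji}^{1/9})\le C$ for all $i$.

Assumption 3.2 does not require correlations to decay. It holds for $\epsilon=Bv$ if the singular values of $B$ lie in $[c,C]$ and the $v_i$ are independent and centered, with bounded densities and eighth moments (Rudelson and Vershynin, 2015). It still holds after adding any independent vector with bounded eighth moments.

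Assumption 3.4 holds for every row-normalized $W$ and every $\bar\lambda<1$ if the number of units within $r$ links of a unit, ignoring direction, is $e^{o(r)}$ uniformly. Indeed, $H_{ij}\le\bar\lambda^{\,r}/(1-\bar\lambda)$ for units $r$ links apart. This covers lattices, circulants with a bounded number of neighbours, and bounded groups.

Define

$$r_n=n^{-\nu/(2\nu+d)},\qquad \rho_n=n^{-2\nu/(4\nu+d)}.$$

The matrix $W$, the function $\lambda$ and all distributions may change with $n$, so the results are uniform over the assumptions.

**Theorem 3.1.** Let Assumptions 2.1 and 3.1–3.3 hold, and let $\sigma=\sigma(\lambda)>0$. There is a constant $C_0$ such that the following hold whenever $C_0\sigma^{-d/\nu}\le J\le n$.

(i) Under Assumption 3.4,
$$\|\hat\lambda-\lambda\|_P=O_p\Big(r_n+\frac1{\sqrt n\,\sigma}+\frac{\sqrt J}{n\sigma^2}\Big).$$

(ii) Without Assumption 3.4, $\|\hat\lambda-\lambda\|_P=o_p(1)$ if $\sigma$ is bounded away from zero and $J$ is fixed.

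**Theorem 3.2.** Let $W$ be any sequence satisfying Assumption 2.1, let $\nu\ge d/2$, and let the $z_i$ be i.i.d. uniform. There are $c,\sigma_0>0$ such that, for all large $n$ and all $0<\sigma\le\sigma_0$,

$$\inf_{\check\lambda}\ \sup\ \Pr\big(\|\check\lambda-\lambda\|_P\ge c\,\mathcal R_n(\sigma)\big)\ge\tfrac14 .$$

The infimum is over all estimators. The supremum is over $\lambda\in\mathcal H$ with $\sigma(\lambda)\ge\sigma$ and over errors $\epsilon=(I-\ell W)v$, with $|\ell|\le\bar\lambda$ and $v\sim N(0,I)$ independent of $z$.

Taking $J\asymp\sigma^{-d/\nu}$ in Theorem 3.1(i) shows that (1.2) is the minimax rate. If this $J$ exceeds $n$, then $\mathcal R_n(\sigma)\asymp1$ and any bounded estimator attains it. In particular:

- Uniformly consistent estimation is possible if and only if $\sigma/\rho_n\to\infty$.
- The rate $r_n$ is attainable if and only if $\sigma\gtrsim n^{-d/(4\nu+2d)}$.
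- The choice $J=K$, which does not use $\sigma$, is rate optimal for all $\sigma\ge Cr_n$.

## 4 Tests on the spatial coefficient

### 4.1 Test statistic

Consider $H_0:\lambda=f$, where $|f|\le\bar\lambda$. In this section $P$ is known, as it is when $z$ is assigned experimentally. Let $\hat\epsilon=S_fy$, take $J\asymp n^{2d/(4\nu+d)}$, and define

$$\mathbb T_1=U(s\circ\hat\epsilon,\ s\circ\hat\epsilon),\qquad \mathbb T_2=\big|U(\mathcal A,\mathcal B[\hat hf,\hat h])\big|.$$

The first is a Wald-type quadratic form for the regression of $s_j\hat\epsilon_j$ on $\phi^J(z_j)$. The second detects the one direction that the first misses.

Draw $z^*$ from $P^n$, generate $y^*$ from (3.1) with $(f,z^*,\hat\epsilon)$ in place of $(\lambda,z,\epsilon)$, and recompute both statistics. Do this $M$ times independently, with $M$ fixed. Reject if $\mathbb T_1$ or $\mathbb T_2$ strictly exceeds all $M$ of its copies. This is a Monte Carlo test in the sense of Dufour (2006).

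### 4.2 Size and power

**Theorem 4.1.** Let Assumptions 2.1 and 3.1 hold. In (ii) and (iii), let Assumptions 3.2–3.4 hold as well.

(i) For every $n$ and every error law, the rejection probability under $H_0$ is at most $2/(M+1)$. If $f=0$, this holds for every constant $\lambda$.

(ii) If $f=0$ and $\sigma(\lambda)/\rho_n\to\infty$, the power tends to one.

(iii) If $f\in\mathcal H$ is fixed and not constant, and $\|\lambda-f\|_P/\rho_n\to\infty$, the power tends to one.

(iv) Let $\nu\ge d/2$, let $P$ be uniform, and let $\epsilon$ be known to be $N(0,I)$. If $\sigma_n/\rho_n\to0$, every level $\alpha$ test of $\lambda=0$ has minimum power at most $\alpha+o(1)$ over $\{\lambda\in\mathcal H:\sigma(\lambda)\ge\sigma_n\}$.

Thus $f=0$ gives a rate optimal test of constancy. Its separation rate is the classical one for independent data (Ingster and Suslina, 2003), and it coincides with the threshold for estimation in Section 3. Inverting the tests gives confidence sets that are valid whether or not $\lambda$ is identified.

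## 5 Varying regression coefficients and contextual effects

### 5.1 Estimator

Return to (1.1), with $\mu$ a function of $(z,X)$. The covariates $X$ may now depend on $z$. The reduced form mean $\pi=S_\lambda^{-1}\mu$ can be estimated even when it carries no information about $\lambda$.

Let $\hat\pi$ minimize $\|y-\pi^*\|$ over $\pi^*$ in a finite set $\Pi_n$. Apply (3.3) with $J=K$ to $\tilde y=y-\hat\pi$, and mark the resulting objects with tildes. Put

$$\tilde\mu=S_{\tilde\lambda}\hat\pi,\qquad \tilde\sigma=|U(\tilde{\mathcal A},\tilde{\mathcal A})|^{1/2}.$$

### 5.2 Asymptotic properties

**Assumption 5.1.** $\epsilon=Bv$, where $B$ is unknown and non-stochastic with singular values in $[c,C]$, and $v$ is independent of $(z,X)$. The $v_i$ are independent and centered, have densities bounded by $C$, and satisfy $\mathrm E\exp(v_i^2/C)\le2$. Each row and column of $W$ has at most $C$ nonzero entries.

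**Assumption 5.2.** $\max_i|\mu_i|\le C$, and $\Pi_n\subset[-C,C]^n$ depends only on $(z,X)$. For some $\bar r_n\ge r_n$ with $\bar r_n\log n\to0$,
$$\log|\Pi_n|\le Cn\bar r_n^2,\qquad \min_{\pi^*\in\Pi_n}\|\pi^*-\pi\|_n\le C\bar r_n .$$

**Theorem 5.1.** Under Assumptions 2.1, 3.1, 3.3, 3.4, 5.1 and 5.2, with $\sigma=\sigma(\lambda)$, the following hold.

(i) If $\sigma>0$, then $\|\tilde\lambda-\lambda\|_P+\|\tilde\mu-\mu\|_n=O_p(\bar r_n\log n/\sigma)$.

(ii) For all $\sigma\ge0$, $\tilde\sigma=O_p(\sigma+\bar r_n\log n)$ and $\sigma=O_p(\tilde\sigma+\bar r_n\log n)$.

Together these give $\tilde\sigma\|\tilde\lambda-\lambda\|_P=O_p(\bar r_n\log n)$. The ball around $\tilde\lambda$ with radius $\bar r_n(\log n)^{3/2}/\tilde\sigma$ therefore covers $\lambda$ with probability tending to one, even when $\lambda$ is constant.

As a first example, let $\mu_i=x_i'\beta+p_i'\delta(z_i)$ as in GQSZ, plus any fixed number of spatial lags of such terms. Suppose the regressors and $\beta$ are bounded and of fixed dimension, and the coefficient functions lie in a Hölder ball of order $\nu$. Then $\pi$ is Lipschitz in the parameters for the supremum norm. An $r_n$-net of the parameters has log-cardinality $O(r_n^{-d/\nu})=O(nr_n^2)$, so we may take $\bar r_n=r_n$. No regressor needs to be relevant.

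As a second example, let units interact with equal weights in groups of fixed size $G$. Let $\mu_i$ be a common unknown function, in a Hölder ball of order $\nu$, of $z_i$ and all the other $z_j$ in the group. No exclusion restriction remains, yet the theorem applies with $\bar r_n=n^{-\nu/(2\nu+Gd)}$.

## 6 Conclusion

Variation in a spatial coefficient separates spatial interaction from correlated errors and contextual effects, and (1.2) measures how much variation is needed. The estimation results require a driving variable that is independent across units and of the errors, so they do not cover location itself as that variable. We have treated one known sparse weight matrix. The rate is sharp for model (3.1); we do not claim sharpness for Theorem 5.1.

## Appendix A. General moment bound

Let Assumption 3.1 hold. Write $\mathrm E_z$ for integration over $z$ with $\epsilon$ fixed, $\|\cdot\|_{\epsilon,p}$ for the $L^p$ norm over $\epsilon$ alone, and $\|\cdot\|_p$ for the $L^p$ norm over all variables. Call a non-random, nonnegative matrix *summable* if its row and column sums are at most $C$. Such a matrix has spectral norm at most $C$.

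**Definition.** An array $\zeta$ is *$p$-local* if there is a summable $\Gamma$ such that, for all $j,l$ and all $z,z^*$ differing only in coordinate $l$,

$$\|\zeta_j(z,\epsilon)\|_{\epsilon,p}\le\Gamma_{jj},\qquad\|\zeta_j(z,\epsilon)-\zeta_j(z^*,\epsilon)\|_{\epsilon,p}\le\Gamma_{jl}.$$

Let $\phi=\phi^J$, $\bar g_\zeta=\int g_\zeta\,dP$ and $b_\zeta=\int\phi\,(g_\zeta-\bar g_\zeta)\,dP$.

**Theorem A.1.** Let $J\le n$, and let $\zeta$ and $\xi$ be 4-local.

(i) $\mathrm E\|n^{-1}\sum_j\phi(z_j)\zeta_j-\int\phi g_\zeta\,dP\|^2\le CJ/n$.

(ii) If $|g_\zeta-\bar g_\zeta|$ and $|g_\xi-\bar g_\xi|$ are bounded by a non-random function $\Upsilon$, then
$$\mathrm E|U(\zeta,\xi)-b_\zeta'b_\xi|\le C\big(\sqrt J/n+\|\Upsilon\|_P/\sqrt n\big).$$

*Proof.* At each point, at most $C$ entries of $\phi$ are nonzero and $\|\phi\|^2\le CJ$. Let $z^*$ be an independent copy of $z$. A superscript $(l)$ means that $z_l$ is replaced by $z_l^*$, and $\nabla_lF=F-F^{(l)}$. The Efron–Stein inequality and its moment version (Boucheron et al., 2005, Theorem 2), applied given $\epsilon$, yield

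$$\|F-\mathrm E_zF\|_p^2\le C\Big\|\sum_l(\nabla_lF)^2\Big\|_{p/2},\qquad p=2,4.\tag{A.1}$$

Take $F=\sum_jf(z_j)\zeta_j$, where $f$ may depend on $\epsilon$ and $|f|\le\Upsilon_0$ for a non-random $\Upsilon_0$. Then

$$\nabla_lF=\sum_jf(z_j)\nabla_l\zeta_j+\{f(z_l)-f(z_l^*)\}\zeta_l^{(l)}.\tag{A.2}$$

Minkowski's inequality and $\|\Gamma\|\le C$ give $\sum_l\|\nabla_lF\|_{\epsilon,4}^2\le C\sum_j\{\Upsilon_0(z_j)^2+\Upsilon_0(z_j^*)^2\}$. Hence

$$\|F-\mathrm E_zF\|_p^2\le C\Big\|\sum_j\Upsilon_0(z_j)^2\Big\|_{p/2},\qquad p=2,4.\tag{A.3}$$

Summing the case $p=2$ over the entries of $\phi$ proves (i).

For (ii), let $U_0$ be $U$ without the subtraction of sample means. Suppose first that $|g_\zeta|\le\Upsilon$. Put

$$b=\int\phi g_\zeta\,dP,\qquad Z=\sum_j\phi(z_j)\zeta_j-nb,\qquad Q=\sum_j\|\phi(z_j)\|^2\zeta_j^2 .$$

Then

$$n^2\{U_0(\zeta,\zeta)-\|b\|^2\}=2nb'Z+(\|Z\|^2-\mathrm E_z\|Z\|^2)-(Q-\mathrm E_zQ)+\mathrm E_z(\|Z\|^2-Q).$$

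We bound the four terms in $L^2$.

*First term.* On each cube, $|b'\phi|$ is at most $CJ$ times the $P$-integral of $\Upsilon$ over that cube. This non-random bound has $L^2(P)$ norm at most $C\|\Upsilon\|_P$. So (A.3) gives $\|nb'Z\|_2\le Cn^{3/2}\|\Upsilon\|_P$.

*Second term.* Let $N_k$ and $N_k^*$ count the $z_j$ and $z_j^*$ in cube $k$. Let $\alpha_k$ be the $\|\cdot\|_{\epsilon,4}$ norm of the length of the corresponding block of $Z$. By (A.3), $\|\alpha_k\|_4^2\le CJ\|N_k\|_2\le Cn$. Now $\nabla_l\|Z\|^2=(Z+Z^{(l)})'\nabla_lZ$, and the two summands have equal second moments. By (A.1), and by (A.2) with $f=Z'\phi$ held fixed, the second moment of the second term is at most

$$C\sum_l\mathrm E(Z'\nabla_lZ)^2\le CJ\sum_k\mathrm E\,\alpha_k^2(N_k+N_k^*)\le Cn^2J .$$

*Third term.* Since $\|\nabla_l(\zeta_j^2)\|_{\epsilon,2}\le C\Gamma_{jl}$, we have $\|\nabla_lQ\|_2\le CJ$. The term has norm at most $C\sqrt n\,J\le Cn\sqrt J$.

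*Fourth term.* With $F_j=\phi(z_j)\zeta_j$, it equals

$$\sum_{i\ne j}\operatorname{tr}\operatorname{Cov}_z(F_i,F_j)-\sum_j\|\mathrm E_zF_j\|^2 .$$

Bessel's inequality gives $\|\mathrm E_zF_j\|^2\le C\mathrm E_z\zeta_j^2$. Let $z^{[l]}$ have its first $l$ coordinates replaced by those of $z^*$. Telescoping and exchanging $z_l$ with $z_l^*$, as in Chatterjee (2008), gives

$$\operatorname{tr}\operatorname{Cov}_z(F_i,F_j)=\tfrac12\sum_l\mathrm E_{z,z^*}(\nabla_lF_i)'\{F_j(z^{[l-1]})-F_j(z^{[l]})\}.$$

The $\|\cdot\|_{\epsilon,2}$ norm of the $l$-th integrand is at most $CJ\Gamma_{il}\Gamma_{jl}$. It vanishes unless one of $z_i,z_i^*$ shares a cube with one of $z_j,z_j^*$, which has probability at most $C/J$ for $i\ne j$. So the fourth term has norm at most $Cn+C\sum_{i,j,l}\Gamma_{il}\Gamma_{jl}\le Cn$.

We have shown that

$$\big\|U_0(\zeta,\zeta)-\|b\|^2\big\|_2\le C(\sqrt J/n+\|\Upsilon\|_P/\sqrt n),$$

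and polarization gives the bilinear version.

Finally, $U$ is unchanged if we subtract $\bar g_\zeta$ and $\bar g_\xi$ from the arrays, and this preserves locality. So assume that both are zero. Then

$$U(\zeta,\xi)=U_0(\zeta,\xi)-\bar\zeta\,U_0(1,\xi)-\bar\xi\,U_0(\zeta,1)+\bar\zeta\bar\xi\,U_0(1,1).$$

By (A.3), $\|\bar\zeta\|_4+\|\bar\xi\|_4\le Cn^{-1/2}$. The bilinear bound gives $\|U_0(1,1)\|_2\le C$ and $\|U_0(1,\xi)\|_2+\|U_0(\zeta,1)\|_2\le C(\|\Upsilon\|_P+n^{-1/2})$. Hölder's inequality completes the proof. ∎

## Appendix B. Proofs of theorems

### B.1 Identification

*Proof of Lemma 2.1.* The Neumann series shows that $S$ is invertible and $|S^{-1}|\le H$. The same holds with $u\Lambda$ in place of $\Lambda$ for $0\le u\le1$, so $\det S>0$.

Write $\Lambda^*=\Lambda+xe_je_j'$, $y=S^{-1}\epsilon$ and $y^*=S^{*-1}\epsilon$. Since $S=S^*+xe_jw_j'$,

$$y^*-y=x\,(w_j'y)\,S^{*-1}e_j.\tag{B.1}$$

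Hence $w_j'y^*=(1+xw_j'S^{*-1}e_j)\,w_j'y$. The factor equals $\det S/\det S^*$. It is positive and at most $C$, and by symmetry so is its reciprocal. ∎

Let $\Lambda_j$ be $\operatorname{diag}(\lambda(z))$ with its $j$-th entry set to zero. Define

$$S_j=I-\Lambda_jW,\qquad a_j=w_j'S_j^{-1}\epsilon,\qquad\gamma_j=w_j'S_j^{-1}e_j,\qquad\psi_j(x)=\frac x{1-x\gamma_j}.$$

None of these depends on $z_j$. By Lemma 2.1, $c\le1-x\gamma_j\le C$ for $|x|\le\bar\lambda$. Thus the derivative of $\psi_j$ lies in $[c,C]$, and its derivatives of each fixed order are bounded. For $y=S_\lambda^{-1}\epsilon$, (B.1) gives

$$m_j=\frac{a_j}{1-\lambda(z_j)\gamma_j},\qquad y=S_j^{-1}\epsilon+a_j\,\psi_j(\lambda(z_j))\,S_j^{-1}e_j.\tag{B.2}$$

**Lemma B.1.** The number $\iota_j=(We_j)'DWS_j^{-1}e_j$ satisfies $c\|We_j\|^2\le\iota_j\le C$.

*Proof.* Let $u=H1$ and $u^*=H'1$. Their entries lie in $[1,C]$, and $\bar\lambda|W|u\le u$ and $\bar\lambda|W|'u^*\le u^*$. For any vector $x$, Cauchy–Schwarz gives

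$$(W\Lambda_jx)_i^2\le u_i\sum_k\bar\lambda|w_{ik}|x_k^2/u_k .$$

Multiply by $D_{ii}=u_i^*/u_i$ and sum over $i$. This shows that $W\Lambda_j$ does not increase the norm $\|x\|_D=(x'Dx)^{1/2}$.

The vector $x=WS_j^{-1}e_j$ satisfies $x-We_j=W\Lambda_jx$. Hence $\|x-We_j\|_D\le\|x\|_D$, that is, $2\iota_j\ge\|We_j\|_D^2$. The upper bound follows from $|S_j^{-1}|\le H$. ∎

*Proof of Theorem 2.1.* If $\lambda$ is constant and $f$ is another constant in $[-\bar\lambda,\bar\lambda]$, then $S_fS_\lambda^{-1}$ is non-random. Multiplying $\mu$ and $\epsilon$ by this matrix gives a model with coefficient $f$ and the same $y$.

Now let $\lambda$ be non-constant. The data determine $\pi=\mathrm E(y\mid z,X)$ and the continuous function $V(z)=\operatorname{Var}(y-\pi\mid z)=S_\lambda^{-1}\Sigma S_\lambda^{-1\prime}$. They therefore determine

$$\chi_j(z)=V(z)w_j/\{w_j'V(z)w_j\}^{1/2}.$$

Regard $z$ as a parameter and $\epsilon$ as having covariance $\Sigma$. By (B.2), $\chi_j=\operatorname{Cov}(S_\lambda^{-1}\epsilon,a_j)/\operatorname{sd}(a_j)$. Consequently, both

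$$S_\lambda\chi_j\qquad\text{and}\qquad\chi_j-\operatorname{sd}(a_j)\,\psi_j(\lambda(z_j))\,S_j^{-1}e_j$$

are free of $z_j$.

If $f$ is observationally equivalent to $\lambda$, then $S_f\chi_j$ is also free of $z_j$. So is the difference $(S_f-S_\lambda)\chi_j=(\lambda-f)(z)\circ W\chi_j$. Since $\operatorname{sd}(a_j)>0$ and $\psi_j\circ\lambda$ is not constant,

$$\{\lambda(z_i)-f(z_i)\}(WS_j^{-1}e_j)_i=0\qquad\text{for all }i\ne j .$$

Choose $j$ with $We_j\ne0$, and set $z_i=t$ for all $i\ne j$. By Lemma B.1 and $w_{jj}=0$, some $(WS_j^{-1}e_j)_i$ with $i\ne j$ is nonzero. Hence $f(t)=\lambda(t)$ for every $t$. Finally, $\mu=S_\lambda\pi$ and $\Sigma=S_\lambda VS_\lambda'$. ∎

### B.2 Upper bound

Here Assumptions 2.1 and 3.1–3.3 hold, and $\sigma=\sigma(\lambda)$. Write $C_\epsilon=C(1+n^{-1}\sum_i|\epsilon_i|)$ with generic $C\ge1$. It has bounded eighth moment.

**Lemma B.2.**

(a) The functions $q$ and $h$ have Hölder norm at most $C_\epsilon$. Also $|\theta|\le C_\epsilon$, $\sigma(h)\le C_\epsilon\sigma$ and $1/\inf h=O_p(1)$.

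(b) For $\zeta=s\circ y$ and $\zeta=\mathcal A$, $g_\zeta$ is a constant plus $\kappa\,\Phi(\lambda(\cdot))$, where $\kappa\le C_\epsilon$ and $1/\kappa=O_p(1)$. The derivative of $\Phi$ lies in $[c,C]$, and $\Phi(\lambda(\cdot))$ has Hölder norm at most $C$.

(c) For $\zeta=\mathcal B[f_1,f_2]$,
$$|g_\zeta(t)-g_\zeta(t^*)|\le C_\epsilon|\lambda(t)-\lambda(t^*)|\int(|f_1|+|f_2|)\,dP .$$
If $f_1=\lambda f_2$, then $g_\zeta$ is constant.

*Proof.* We have $|a_j|\le(|W|H|\epsilon|)_j$, and the average of these bounds is at most $C_\epsilon$. Also $\|S_j^{-1\prime}w_j\|\ge c$, so $\Pr(|a_j|\le x\mid z)\le Cx$.

Take non-random weights $\alpha_j\ge0$ that sum to one. If $\sum_j\alpha_j\mathrm E_z|a_j|\le x$, then $\sum_j\alpha_j\Pr(|a_j|\le2x\mid\epsilon)\ge1/2$. By Markov's inequality this has probability at most $Cx$. Therefore

$$\Big(\sum_j\alpha_j\mathrm E_z|a_j|\Big)^{-1}=O_p(1).\tag{B.3}$$

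By (B.2), $h(t)=n^{-1}\sum_j\mathrm E_z\{|a_j|/(1-\lambda(t)\gamma_j)\}$. With (3.2) and (B.3), this proves (a).

Up to terms free of $z_j$, (B.2) gives $s_jy_j=|a_j|\psi_j(\lambda(z_j))$ and $\mathcal A_j=\iota_j|a_j|\psi_j(\lambda(z_j))$. Take $\kappa=n^{-1}\sum_j\mathrm E_z|a_j|$ and $\kappa=n^{-1}\sum_j\mathrm E_z\iota_j|a_j|$, respectively. Then $\Phi$ is a weighted average of the $\psi_j$. Part (b) follows from (B.3), Lemma B.1 and $\sum_j\|We_j\|^2=\sum_i\|w_i\|^2\ge cn$.

Moving $z_j$ from $t$ to $t^*$ changes each $s_jy_i$ and $s_jm_i$ by at most $C|a_j||\lambda(t)-\lambda(t^*)|$. Only $i\ne j$ enter $\mathcal B_j$, which gives the bound in (c). If $f_1=\lambda f_2$, then $\mathcal B_j=-s_j\sum_iw_{ij}D_{ii}f_2(z_i)\epsilon_i$, which is free of $z_j$. ∎

The span of $\phi^J$ contains the constants, and approximates functions of unit Hölder norm uniformly to within $CJ^{-\nu/d}$. Also, $\|b_\zeta\|$ is comparable to the norm of the $L^2(P)$ projection of $g_\zeta-\bar g_\zeta$ on that span. Hence (b) gives

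$$\kappa(c\sigma-CJ^{-\nu/d})\le\|b_\zeta\|\le C_\epsilon\sigma\qquad\text{for }\zeta=s\circ y\text{ and }\zeta=\mathcal A.\tag{B.4}$$

Choose $C_0$ so that the left side is at least $\kappa c\sigma/2$ when $J\ge C_0\sigma^{-d/\nu}$.

Write $b[f_1,f_2]$ for $b_\zeta$ with $\zeta=\mathcal B[f_1,f_2]$. For given $\epsilon$ this is a linear map on bounded functions, and (c) gives

$$b[\lambda f,f]=0,\qquad b[q,h]=\theta b_{\mathcal A},\qquad\|b[f_1,f_2]\|\le C_\epsilon\sigma\int(|f_1|+|f_2|)\,dP.\tag{B.5}$$

Expressions such as $b[\hat q,\hat h]$ denote this map evaluated at the estimates.

**Lemma B.3.** Let $f_1$ and $f_2$ be bounded by one and possibly depend on $\epsilon$. Then $x=f_1(z)\circ m-f_2(z)\circ y$ and $W'Dx$ are 8-local. Under Assumption 3.4, $s\circ x$ is 4-local for every 8-local $x$.

*Proof.* The eighth moments of $y_i$ and $m_i$ are bounded for every $z$. By (B.1), changing $z_l$ changes $y_i$ and $m_i$ by at most $CH_{il}|m_l|$. This proves the first claim.

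For every $u>0$, the probability over $\epsilon$ that $s_j$ changes is at most

$$\Pr(|m_j|\le CH_{jl}|m_l|)\le CH_{jl}u+Cu^{-8}.$$

Optimizing over $u$ gives $CH_{jl}^{8/9}$. By Hölder's inequality, the change in $s_j$ times $x_j$ has $\|\cdot\|_{\epsilon,4}$ norm at most $CH_{jl}^{1/9}$. These bounds form a summable matrix. ∎

*Proof of Theorem 3.1.* (i) Put $\mathcal E=\sqrt J/n+\sigma/\sqrt n$.

*Step 1: the fits.* Let $q_K$ and $h_K$ be the Lebesgue projections of $q$ and $h$ on the span of $\phi^K$. Their uniform errors are at most $C_\epsilon r_n$. The sample Gram matrix of $\phi^K$ is block diagonal with blocks of fixed size, and $K\le C\sqrt n$. By Bernstein's inequality, its eigenvalues lie in $[c,C]$ with probability tending to one.

Apply Theorem A.1(i) to the arrays $s_jy_j-q_K(z_j)$ and $|m_j|-h_K(z_j)$. It shows that the coefficient vectors of $\hat q-q_K$ and $\hat h-h_K$ have norm $O_p(r_n)$. Hence $\hat q-q$ and $\hat h-h$ are $O_p(r_n)$, both in $L^2(P)$ and in the empirical norm.

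*Step 2: the quadratic forms.* Define the linear functional

$$\mathcal D[f_1,f_2]=U(\mathcal A,\mathcal B[f_1,f_2])-b_{\mathcal A}'b[f_1,f_2].$$

Let $\Upsilon(t)=\int|\lambda(t)-\lambda(t^*)|\,dP(t^*)$, so that $\|\Upsilon\|_P\le\sqrt2\,\sigma$. For $f_1,f_2$ as in Lemma B.3, apply Theorem A.1(ii) to the arrays divided by $C_\epsilon$. This gives

$$\mathrm E\big\{|\mathcal D[f_1,f_2]|/C_\epsilon^2\big\}\le C\mathcal E .$$

In particular, $\mathcal D[1,0]$ and $\mathcal D[q_K,h_K]$ are $O_p(\mathcal E)$.

Let $\omega$ be a vector of independent random signs. Since $\sup|\omega'\phi^K|\le C\sqrt K$, Khintchine's inequality gives

$$\sup_{\|a\|\le1}|\mathcal D[a'\phi^K,0]|\le C\,\mathrm E_\omega|\mathcal D[\omega'\phi^K,0]|=O_p(\sqrt K\,\mathcal E).$$

The same holds in the second argument, and with $f\phi^K$ in place of $\phi^K$ for a non-random bounded $f$. Because $\nu\ge d/2$, we have $\sqrt K\,r_n\le C$. Step 1 therefore yields

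$$\mathcal D[\hat q,\hat h]=O_p(\mathcal E),\qquad\mathcal D[\hat hf,\hat h]=O_p(\mathcal E).\tag{B.6}$$

So far we have not used the lower bound on $J$.

*Step 3: conclusion.* Since $\hat\lambda$ is bounded, a subsequence argument lets us assume that $\mathcal E/\sigma^2\to0$. By Step 2 and (B.5),

$$U(\mathcal A,\mathcal A)=\|b_{\mathcal A}\|^2+O_p(\mathcal E),\qquad U(\mathcal A,\mathcal B[\hat q,\hat h])=\theta\|b_{\mathcal A}\|^2+O_p(\sigma^2r_n+\mathcal E).$$

By (B.4), $\sigma/\|b_{\mathcal A}\|=O_p(1)$. Hence $\hat\theta-\theta=O_p(r_n+\mathcal E/\sigma^2)$. Treating the cases $\hat h\ge h/2$ and $\hat h<h/2$ separately, (3.2) gives the pointwise bound

$$|\hat\lambda-\lambda|\le C\big(|\hat q-q|+|\hat h-h|+|\hat\theta-\theta|\big)/h.\tag{B.7}$$

Lemma B.2(a) completes the proof of (i).

(ii) Let $\tau=\sqrt{r_n}$, and let $s_j^\tau$ be $m_j/\tau$ truncated to $[-1,1]$. For 8-local $x$, the array $\tau s^\tau\circ x$ is 4-local, because $\tau s_j^\tau$ is 1-Lipschitz in $m_j$. Also $\mathrm E\|(s-s^\tau)\circ x\|_n^2\le C\tau^{3/4}$. Theorem A.1(i), the Gram bound and Bessel's inequality give, for $\phi=\phi^K$ and $\phi=\phi^J$,

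$$\Big\|n^{-1}\sum_j\phi(z_j)s_jx_j-\int\phi\,g_{s\circ x}\,dP\Big\|=O_p(r_n/\tau+\tau^{3/8})=o_p(1).$$

So Step 1 holds with $o_p(1)$ in place of $O_p(r_n)$. By Cauchy–Schwarz, $n^{-1}\sum_j|\mathcal B_j[\hat q-q,\hat h-h]|=o_p(1)$. Since $\phi^J$ is bounded, replacing $(\hat q,\hat h)$ by $(q,h)$ changes the numerator of $\hat\theta$ by $o_p(1)$, and the omitted diagonal terms are then $O_p(1/n)$. Thus the two expansions in Step 3 hold with remainders $o_p(1)$, and (B.7) applies. ∎

### B.3 Lower bound

Fix a smooth function with compact support in $(0,1)^d$ and unit $L^2$ norm that changes sign under $t_1\mapsto1-t_1$. Let $\varphi_k$ be its copy on cube $k$ of the partition into $J\le n$ cubes, rescaled in its argument only. For independent random signs $\omega_k$, consider

$$\lambda=\ell+x\sum_k\omega_k\varphi_k,\qquad\epsilon=(I-\ell W)v,\qquad v\sim N(0,I),\tag{B.8}$$

with $P$ uniform and $|\ell|+x\sup|\varphi_k|\le\bar\lambda$. Then $\int\lambda\,dP=\ell$ and $\sigma(\lambda)=x$. Let $\mathbb Q_{\ell,x}$ be the law of $(y,z)$, averaged over $\omega$.

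**Lemma B.4.** Under Assumption 2.1, the Fisher informations of $\mathbb Q_{\ell,x}$ for $\ell$ and for $\log x$ are both at most $C\min(nx^2,\,n^2x^4/J)$.

*Proof.* Let $k_j$ be the cube containing $z_j$, let $N_k$ count the units in cube $k$, and put $\eta_j=\lambda(z_j)-\ell$. By the symmetry of $\varphi_k$, the triples $(k_j,\eta_j,v_j)$ are independent, with independent components.

Put $R=(I-\ell W)^{-1}$ and $S(\eta)=R^{-1}-\operatorname{diag}(\eta)W$. Given $(z,\omega)$, the log-likelihood is, up to a constant,

$$\mathcal L(\eta,y)=-\tfrac12\|y-R(\eta\circ m)\|^2+\log\det\{RS(\eta)\}.$$

For a matrix $G$, define

$$\xi_j^G(\eta,y)=m_j\big(G'R'\{y-R(\eta\circ m)\}\big)_j-\big(WS(\eta)^{-1}G\big)_{jj}.$$

Differentiation gives $\partial\mathcal L/\partial\eta_j=\xi_j^I$ and $\partial\mathcal L/\partial\ell=\sum_j\eta_j\xi_j^{WR}$. If $\omega$ were observed, the score would therefore be $\sum_j\eta_j\xi_j^G$, with $G=WR$ for $\ell$ and $G=I$ for $\log x$. The score of $\mathbb Q_{\ell,x}$ is its conditional expectation given $(y,z)$.

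Since $y-R(\eta\circ m)=v$, this sum is, given $\eta$, a centered quadratic form in $v$. Its matrix has Frobenius norm at most $Cx\sqrt n$. This proves the bound $Cnx^2$. It remains to treat the case $nx^2\le J$.

*Averaging over one sign.* For $|u|\le1$, let $\eta^{k,u}$ be $\eta$ with its entries in cube $k$ multiplied by $u$. Define

$$\Xi_k^G(u)=\sum_{j:k_j=k}\eta_j\,\xi_j^G(\eta^{k,u},y),\qquad\Xi_k^\pm=\tfrac12\{\Xi_k^G(1)\pm\Xi_k^G(-1)\},\qquad Y_k=\tfrac12\int_{-1}^1\Xi_k^I(u)\,du .$$

Flipping $\omega_k$ with the data fixed subtracts $2Y_k$ from $\mathcal L$. It also turns the contribution $\Xi_k^G(1)$ of cube $k$ into $-\Xi_k^G(-1)$. Hence

$$\mathrm E\{\Xi_k^G(1)\mid y,z,\omega_{-k}\}=\Xi_k^-+\Xi_k^+\tanh Y_k .$$

By iterated expectations and Jensen's inequality, the information is at most

$$2\operatorname{Var}\Big(\sum_k\Xi_k^-\Big)+2\operatorname{Var}\Big(\sum_k\Xi_k^+\tanh Y_k\Big).\tag{B.9}$$

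Both sums are functions of the independent triples. We apply the Efron–Stein inequality, with $\nabla_l$ now the change from resampling triple $l$.

*Local bounds.* The norms in this paragraph are conditional on all old and new values of $(k_j,\eta_j)$. The resolvent identity gives

$$\xi_j^G(\eta,y)-\xi_j^G(0,y)=-\sum_i\eta_i\big\{(G'R'R)_{ji}m_im_j+(WR)_{ji}(WS(\eta)^{-1}G)_{ij}\big\}.$$

Let $\Delta_j(u)$ be this difference evaluated at $\eta^{k_j,u}$. Then, for a summable $\Gamma$,

$$\begin{aligned}\|\xi_j^G(0,y)\|_4&\le C,&\|\nabla_l\xi_j^G(0,y)\|_4&\le\Gamma_{jl},\\ \|\Delta_j(u)\|_4&\le Cx,&\|\nabla_l\Delta_j(u)\|_4&\le x\Gamma_{jl}.\end{aligned}\tag{B.10}$$

To see this, note that every matrix involved is dominated entrywise by a constant times a fixed power of $H+H'$. Since $y=S(\eta)^{-1}R^{-1}v$, the $L^8$ norms of $y_i$ and $m_i$ are bounded. By (B.1), the $L^8$ norms of $\nabla_ly_i$ and $\nabla_lm_i$ are dominated by a summable matrix. For $l\ne j$, only entry $l$ of $\eta^{k_j,u}$ changes, by at most $Cx$, so entry $(a,b)$ of the associated inverse changes by at most $CH_{al}H_{lb}$. For $l=j$, the bounds on the right of (B.10) follow from those on the left. We take $\Gamma_{jj}\ge1$.

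Next, $\Xi_k^G(1)$ is a centered Gaussian quadratic form with Frobenius norm at most $Cx\sqrt{N_k}$. With (B.10) this gives, both before and after resampling,

$$\|\Xi_k^G(u)\|_4\le C\tau_k,\qquad\tau_k=x\sqrt{N_k+1}+x^2(N_k+1).$$

*The two variances.* We have $\sum_k\Xi_k^-=\frac12\sum_j\eta_j\{\Delta_j(1)-\Delta_j(-1)\}$. By (B.10), its variance is at most $Cnx^4\le Cn^2x^4/J$.

For the second sum, $\tanh$ is 1-Lipschitz and vanishes at zero, so

$$\Big|\nabla_l\sum_k\Xi_k^+\tanh Y_k\Big|\le\sum_k\big(|\nabla_l\Xi_k^+|\,|Y_k|+|\Xi_k^{+(l)}|\,|\nabla_lY_k|\big).$$

By (B.10), unit $j$ contributes at most $Cx\Gamma_{jl}$ to the conditional $L^4$ norms of $\nabla_l\Xi_k^+$ and $\nabla_lY_k$. It contributes only when $k$ is $k_j$ or $k_j^{(l)}$. The conditional $L^2$ norm of the right side is therefore at most

$$Cx\sum_j\Gamma_{jl}\big(\tau_{k_j}+\tau_{k_j^{(l)}}\big).$$

Since $nx^2\le J\le n$, each $\tau$ here has second moment at most $Cnx^2/J$. Summing over $l$ bounds the second variance in (B.9) by $Cn^2x^4/J$. ∎

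*Proof of Theorem 3.2.* Take $J\asymp\min(\sigma^{-d/\nu},n)$ with a small enough constant. For small constants $\sigma_0$ and $\ell_0$, the functions (B.8) lie in $\mathcal H$ whenever $x\le\sigma\le\sigma_0$ and $0\le\ell\le\ell_0$.

Total variation distance is at most the integral of the square root of the Fisher information. By Lemma B.4,

$$\mathrm{TV}(\mathbb Q_{0,\sigma},\mathbb Q_{\ell,\sigma})\le C\ell\min(\sqrt n\,\sigma,\ n\sigma^2/\sqrt J).$$

This is at most $1/2$ for

$$\ell=c\min\{1,\ (\sqrt n\sigma)^{-1}+(n\sigma^{2+d/(2\nu)})^{-1}\}.$$

Here we used that $\sigma^{-d/\nu}\ge n$ implies $\sqrt n\sigma\le1$. Under the two mixtures, $\int\lambda\,dP$ equals $0$ and $\ell$. So any estimator has error at least $\ell/2$ with probability at least $1/4$ under some component of one of them.

For the term $r_n$, take $\epsilon=v$. Fix a non-constant $\lambda_0$ with $\sup|\lambda_0|<\bar\lambda$ and Hölder norm below $L$, and reduce $\sigma_0$ so that $\sigma_0\le\sigma(\lambda_0)/2$. For small $c$ and large $n$, the functions $\lambda_0+cr_n\sum_k\omega_k\varphi_k$ on $K$ cubes are admissible.

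For two of them, $\lambda$ and $f$, the matrix

$$T=S_fS_\lambda^{-1}=I+\operatorname{diag}((\lambda-f)(z))WS_\lambda^{-1}$$

has singular values bounded above and away from zero. The Kullback–Leibler divergence is therefore

$$\tfrac12\mathrm E(\operatorname{tr}T'T-n-\log\det T'T)\le C\,\mathrm E\|T-I\|_F^2\le Cn\|\lambda-f\|_P^2\le Cc^2K .$$

The Varshamov–Gilbert bound supplies at least $2^{K/8}$ of these functions at mutual distances of order $r_n$. Fano's inequality completes the proof (Tsybakov, 2009, Chapter 2). ∎

### B.4 Tests

*Proof of Theorem 4.1.* (i) In both cases $\hat\epsilon$ is independent of $z$, and $y=S_f^{-1}\hat\epsilon$. Given $\hat\epsilon$, each statistic and its $M$ copies are i.i.d. Each statistic is thus the strict maximum with probability at most $1/(M+1)$.

For (ii) and (iii), let $\Delta=\lambda-f$ and $a=\int h\Delta\,dP$. The regression function of $s\circ\hat\epsilon$ is $\theta+h\Delta$, which has Hölder norm at most $C_\epsilon$. Note that $J^{-\nu/d}\asymp\rho_n$ and $\sqrt J/n\asymp\rho_n^2$. Theorem A.1(ii), applied to $s\circ\hat\epsilon/C_\epsilon$ with $\Upsilon=|\Delta|+\|\Delta\|_P$, gives

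$$\mathbb T_1=\|b_{s\circ\hat\epsilon}\|^2+O_p(\rho_n^2+\|\Delta\|_P/\sqrt n),\qquad\|b_{s\circ\hat\epsilon}\|\ge c\,\sigma(h\Delta)-C_\epsilon\rho_n .$$

By (B.5), $b[\hat hf,\hat h]=-ab_{\mathcal A}-b[\hat h\Delta-a,0]$. With (B.6) this gives

$$\mathbb T_2=|a|\,\|b_{\mathcal A}\|^2+O_p\big(\sigma(h\Delta)+r_n\|\Delta\|_P+\rho_n^2+n^{-1/2}\big).$$

The simulated data follow (3.1) with coefficient $f$ and errors $\hat\epsilon=S_fS_\lambda^{-1}\epsilon$, which are independent of $z^*$. These errors satisfy Assumption 3.2, because $S_fS_\lambda^{-1}$ and its inverse have bounded absolute row and column sums. The displays with $\Delta=0$ show that the copies of $\mathbb T_1$ are $O_p(\rho_n^2)$ and the copies of $\mathbb T_2$ are $o_p(\rho_n)$.

(ii) Here $\hat\epsilon=y$. By Lemma B.2(b) we may use the envelope of Step 2, so $\mathbb T_1=\|b_{s\circ y}\|^2+o_p(\sigma^2)$. By (B.4), $\mathbb T_1/\rho_n^2\to\infty$ in probability.

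(iii) On the acceptance event, the displays imply

$$\sigma(h\Delta)=o_p(\|\Delta\|_P),\qquad|a|\,\|b_{\mathcal A}\|^2=o_p(\|\Delta\|_P).$$

It suffices to consider two kinds of subsequence. If $\sigma(\lambda)$ is bounded away from zero, then (B.4) and these bounds give $\|h\Delta\|_P=o_p(\|\Delta\|_P)$ on that event. If $\sigma(\lambda)\to0$, then Lemma B.2(a) gives $\sigma(h\Delta)=\sigma(f)\int h\,dP+o_p(1)$, so $\int h\,dP=o_p(1)$ on that event. Since $1/\inf h=O_p(1)$, the acceptance probability tends to zero in both cases.

(iv) Choose $J$ as in the proof of Theorem 3.2, with $\sigma=\sigma_n$. Integrating Lemma B.4 over $\log x$ gives

$$\mathrm{TV}(\mathbb Q_{0,0},\mathbb Q_{0,\sigma_n})\le Cn\sigma_n^2/\sqrt J\le C(\sigma_n/\rho_n)^{2+d/(2\nu)}+Cn^{-1/2}\to0 .$$

The minimum power is at most the power under $\mathbb Q_{0,\sigma_n}$. ∎

### B.5 Regression functions that depend on $z$

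*Proof of Theorem 5.1.* Objects without tildes are computed from $y^0=y-\pi=S_\lambda^{-1}\epsilon$, which follows (3.1).

We use Theorem 1.1 of Rudelson and Vershynin (2015). It states that if $v$ has independent coordinates with densities bounded by $C_1$, then its orthogonal projection on any $p$-dimensional subspace has density at most $(CC_1)^p$. In particular, Assumption 3.2 holds.

*Step 1: the reduced form.* Given $(z,X)$, the variables $a'y^0$ with $\|a\|=1$ are centered and uniformly sub-Gaussian. So the largest entries of $y^0$, $m$, $\tilde y$ and $\tilde m$ are $O_p(\sqrt{\log n})$ in absolute value. If $\pi^*$ is the point of $\Pi_n$ nearest to $\pi$, a union bound gives

$$\|\hat\pi-\pi\|^2\le\|\pi^*-\pi\|^2+2y^{0\prime}(\hat\pi-\pi^*)\le Cn\bar r_n^2+O_p(\sqrt n\,\bar r_n)\|\hat\pi-\pi^*\|.$$

Hence $\|\hat\pi-\pi\|_n=O_p(\bar r_n)$.

*Step 2: changes of sign.* For the partition into $K$ cubes, with labels $k_j$ and counts $N_k$, define

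$$\langle x\rangle^2=\frac1n\sum_{k:N_k>0}\frac1{N_k}\Big(\sum_{j:k_j=k}|x_j|\Big)^2 .$$

This is a norm, and $|\bar x|\le\langle x\rangle\le\|x\|_n$. We claim that

$$\langle\tilde s-s\rangle=O_p(\bar r_n).\tag{B.11}$$

Split the units into a bounded number of classes, within each of which the rows $w_j$ have disjoint supports. It suffices to treat one class $\mathcal I$. Condition on $(z,X)$. For any $p$ units in $\mathcal I$, the linear map from $v$ to their spatial lags has all $p$ singular values at least $c$. Their joint density is therefore at most $C^p$.

Fix any $\pi^*\in\Pi_n$. Let $u=W(\pi-\pi^*)$ and $F_j=1\{j\in\mathcal I,\ |m_j|\le|u_j|\}$. Let $\bar F_k$ be the mean of $F_j$ over cube $k$. For $t\in[0,1]^K$, expand $\prod_j\{1+(e^{t_{k_j}}-1)F_j\}$ and use the density bound. This gives

$$\mathrm E\exp\Big(\sum_kN_kt_k\bar F_k\Big)\le\exp\Big(C\sum_jt_{k_j}|u_j|\Big)\le\exp\Big(\tfrac18\sum_kN_kt_k^2+C\|u\|^2\Big).$$

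Omit empty cubes and sum over the grid $t_k\in N_k^{-1/2}\mathbb Z\cap[0,1]$:

$$\sum_t\mathrm E\exp\Big\{\sum_kN_k\big(t_k\bar F_k-\tfrac14t_k^2\big)-C\|u\|^2\Big\}\le\Big(\sum_{i\ge0}e^{-i^2/8}\Big)^K .$$

Now use Markov's inequality, a union bound over $\Pi_n$, and $K\le Cn\bar r_n^2$. With probability tending to one, the expression in braces is at most $Cn\bar r_n^2$ for all $t$ and all $\pi^*$.

Take $\pi^*=\hat\pi$, and let $t_k$ be the largest grid point not exceeding $\bar F_k$. Then $t_k\bar F_k-t_k^2/4\ge3t_k^2/4$ and $\bar F_k^2\le2t_k^2+2/N_k$. Hence $\sum_kN_k\bar F_k^2=O_p(n\bar r_n^2)$. Since $|\tilde s_j-s_j|\le2F_j$ on $\mathcal I$, (B.11) follows.

*Step 3: the estimator.* With probability tending to one, every $N_k\le Cn/K$. On that event, $\|n^{-1}\sum_j\phi^K(z_j)x_j\|\le C\langle x\rangle$ for all $x$. Moreover,

$$\langle\tilde s\circ\tilde x-s\circ x\rangle\le\|\tilde x-x\|_n+\langle\tilde s-s\rangle\max_j|x_j|.\tag{B.12}$$

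Apply this to $x=y^0$ and $x=m$, and use Step 1 of the proof of Theorem 3.1. It follows that $\tilde q-q$ and $\tilde h-h$ are $O_p(\bar r_n\sqrt{\log n})$ in $L^2(P)$ and in the empirical norm.

Next write, entry by entry, $\tilde q\tilde m-qm=(\tilde q-q)\tilde m+q(\tilde m-m)$, and likewise for $\tilde h\tilde y-hy^0$. Then (B.12) gives

$$\langle\tilde{\mathcal A}-\mathcal A\rangle+\langle\tilde{\mathcal B}[\tilde q,\tilde h]-\mathcal B[q,h]\rangle=O_p(\bar r_n\log n).$$

Put $\mathcal X(\zeta)=n^{-1}\sum_j\phi^K(z_j)(\zeta_j-\bar\zeta)$. Theorem A.1(i), Lemma B.3 and (B.5) now give, in Euclidean norm,

$$\mathcal X(\tilde{\mathcal A})=b_{\mathcal A}+O_p(\bar r_n\log n),\qquad\mathcal X(\tilde{\mathcal B}[\tilde q,\tilde h])=\theta b_{\mathcal A}+O_p(\bar r_n\log n).$$

For any two arrays, $|U(\zeta,\xi)-\mathcal X(\zeta)'\mathcal X(\xi)|\le C(K/n)\|\zeta\|_n\|\xi\|_n$, which is $O_p(r_n^2)$ here. So $\tilde\sigma=\|b_{\mathcal A}\|+O_p(\bar r_n\log n)$, and (B.4) proves (ii).

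In (i) the left side is bounded, so we may assume that $\bar r_n\log n/\sigma\to0$. Then (B.4) gives $\sigma/\|b_{\mathcal A}\|=O_p(1)$, and hence $\tilde\theta-\theta=O_p(\bar r_n\log n/\sigma)$. By (B.7), $\tilde\lambda-\lambda$ has the same order in both norms. Finally,

$$\tilde\mu-\mu=S_{\tilde\lambda}(\hat\pi-\pi)-(\tilde\lambda-\lambda)(z)\circ W\pi,$$

and the entries of $W\pi$ are bounded. ∎
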